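\documentclass{article}

\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\imax}{{i_{\max}}}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\wh}{\widehat}

\title{Risk-Sensitive POMDPs as Fully Observable Problems:\\
A Proof by One Matrix Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

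\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Afsardeir, Kapetanis, Laschos and
Obermayer that a finite partially observable Markov decision process, whose
utility is a sum of exponentials, is equivalent to a completely observable one
with one running cost per exponential. Once the observations are fixed, the two
performance indices are two ways of evaluating the same product of matrices.
The proof uses no change of measure, no conditional expectation and no
filtering theorem. It also covers observations of probability zero, for which
the original construction is undefined.
\end{abstract}

\section{Introduction}

In a Partially Observable Markov Decision Process (POMDP), a controller steers
a hidden chain $(S_n)$ by actions $(A_n)$ and sees only signals $(Y_n)$. If the
aim is to minimize the expected total cost, the conditional law of the hidden
state can serve as the state of a completely observable Markov Decision Process
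(MDP) \citep{smallwood1973}. In a \textbf{risk-sensitive POMDP} (RSPOMDP), the
quantity to be minimized is instead
\[
\E\left[U\left(\sum_{n=0}^{N-1}C(S_n,A_n)\right)\right]
\]
for a utility function $U$. A good action may now depend on the cost already
incurred, even if the state is visible \citep{bauerle2014}. Under partial
observation, that cost is hidden as well.\medskip

Two routes to a completely observable problem are in use. The first, developed
for exponential $U$, passes to a reference measure under which the signals are
independent. It defines an \emph{information vector} as a conditional
expectation involving the Radon--Nikodym derivative, and derives a recursion
for this vector \citep{james1994,baras1997,cavazos2005}; see \citet{zhang2024}
for a recent account. The second route is due to \citet{bauerle2017} and avoids
the change of measure. It constructs a filter for the joint conditional law of
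the hidden state and the accumulated cost, embeds the problem in an MDP on such
laws, and recovers the information vector when $U$ is exponential.\medskip

\citet{afsardeir2018} extended the first route to sums of exponentials. Their
main theorem (Theorem~2.1 there) replaces the POMDP by an MDP that carries one
probability vector and one running cost for each exponential. The dimension of
its state space does not depend on the horizon, and the utilities it allows
approximate every continuous function on a compact interval.

\subsection{Our Contribution}

We prove that theorem without taking either route. Both spend their effort on
identifying a recursively computed state with a conditional law or expectation.
The theorem does not need this identification. It compares two finite sums over
sequences of observations, and we show that these sums \textbf{agree term by
term}. The whole computation is the single display \eqref{eq:key}.\medskip

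The ingredients are old. The matrices $M^i$ and the maps $F^i,G^i,\eta$ below
are those of \citet{afsardeir2018}, who follow \citet{cavazos2005}. Absorbing
exponentiated costs into a transition matrix goes back to \citet{howard1972}.
Writing a sum over hidden paths as a matrix product, and normalizing after each
factor, is the scaled forward algorithm for hidden Markov models
\citep{rabiner1989}. Our contribution is the observation that this calculation
is already a complete proof of the reduction.

\begin{remark}\label{rem:statement}
Two points in the statement of \citet{afsardeir2018} need attention.
\begin{enumerate}[label=(\roman*)]
\item A factor $\operatorname{sign}(\lambda^i)$ is printed in one performance
index and not in the other. This is a misprint: for a single exponential with
$\lambda^1<0$, the two indices would have opposite signs. An earlier version
\citep{laschos2019} has the factor in both. Our weights are arbitrary real
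numbers, so both consistent conventions are covered.
\item If an observation has probability zero, their formulas for $F^i$ and
$G^i$ read $0/0$ and $\frac{1}{\lambda^i}\log 0$. Theorem~\ref{thm:main} uses
exactly their maps wherever these are defined, and includes the remaining case
through the convention $e^{-\infty}=0$. Theorem~\ref{thm:finite} shows how to
keep all costs real in that case too.
\end{enumerate}
\end{remark}

The paper is organized as follows. Section~\ref{sec:main} contains the model,
the theorem and its complete proof. The later sections are supplements.
Section~\ref{sec:bellman} derives the Bellman equation and the version with
real costs from the same display. Section~\ref{sec:example} gives an example
with an impossible observation, and Section~\ref{sec:discussion} compares the
proofs.

\section{RSPOMDPs with a sum of exponentials as utility}\label{sec:main}

\subsection{The partially observable setting}

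Let $\cS$, $\cY$ and $\cA$ be nonempty finite sets of hidden states,
observations and actions. We are given transition probabilities
$\wh P(s'|s;a)$, observation probabilities $Q(y|s)$ and a cost
$\wh C:\cS\times\cA\to\R$. For a nonnegative column vector $v\in\R^{\cS}$, its
\emph{mass} is $\|v\|=\sum_s v(s)$. The nonnegative vectors of mass one form
the set $\cP(\cS)$.\medskip

The histories are $\wh\cH_n=\cP(\cS)\times(\cA\times\cY)^n$, and a policy
$\wh\pi\in\wh\Pi$ is a sequence of maps $\wh f_n:\wh\cH_n\to\cA$. Given
$\wh\pi$ and an initial law $\theta_0$, each \emph{word}
$\by=(y_1,\dots,y_N)\in\cY^N$ determines the actions
\begin{equation}\label{eq:actions}
a_n=\wh f_n(\theta_0,a_0,y_1,\dots,a_{n-1},y_n),\qquad 0\le n<N.
\end{equation}
With $\bY=(Y_1,\dots,Y_N)$, the law of the process is by definition
\begin{equation}\label{eq:law}
\wh{\mathbb P}^{\wh\pi}_{\theta_0}(S_0=s_0,\dots,S_N=s_N,\ \bY=\by)
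=\theta_0(s_0)\prod_{n=0}^{N-1}\wh P(s_{n+1}|s_n;a_n)\,Q(y_{n+1}|s_{n+1}).
\end{equation}

\subsection{The performance index}

Fix weights $w^i\in\R$ and risk parameters $\lambda^i\in\R\setminus\{0\}$ for
$i=1,\dots,\imax$. The utility $\wh U(t)=\sum_i w^ie^{\lambda^it}$ has
performance index and value function
\[
\wh\cI_N(\theta_0,\wh\pi)=\sum_{i=1}^{\imax}w^i\,
\wh\E^{\wh\pi}_{\theta_0}\left[e^{\lambda^i\sum_{n=0}^{N-1}\wh C(S_n,A_n)}\right],
\qquad
\wh V_N(\theta_0)=\inf_{\wh\pi\in\wh\Pi}\wh\cI_N(\theta_0,\wh\pi).
\]

\subsection{The completely observable problem}

Let $F^i$ and $G^i$ be maps on $\cP(\cS)\times\cA\times\cY$, where $F^i$ takes
values in $\cP(\cS)$ and $\lambda^iG^i$ in $[-\infty,\infty)$. They define the
following MDP.
\begin{enumerate}
\item The states form the set $\cX=\cP(\cS)^\imax\times\cY$, and the actions
the set $\cA$.
\item From $x=(\theta^1,\dots,\theta^\imax,y)$ under action $a$, a letter $y'$
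is drawn uniformly from $\cY$, and the next state is
\[
x'=\big(F^1(\theta^1,a,y'),\dots,F^\imax(\theta^\imax,a,y'),y'\big).
\]
\item This step incurs the costs
$C^i(x,a,x')=G^i(\theta^i,a,y')+\frac{1}{\lambda^i}\log|\cY|$.
\item The histories are $\cH_n=\cX\times(\cA\times\cX)^n$, and a policy
$\pi\in\Pi$ is a sequence of maps $f_n:\cH_n\to\cA$.
\item The performance index is
\[
\cI_N(x_0,\pi)=\sum_{i=1}^{\imax}w^i\,
\E^{\pi}_{x_0}\left[e^{\lambda^i\sum_{n=0}^{N-1}C^i(X_n,A_n,X_{n+1})}\right].
\]
\end{enumerate}
Fix any $y_0\in\cY$. To an initial law $\theta_0$ we associate the initial
state $x_0=(\theta_0,\dots,\theta_0,y_0)$. A history is \emph{accessible} if it
starts at a state of this form and each of its steps is as in item~2. All
expectations are finite sums, so no question of measurability arises.

\begin{theorem}[Afsardeir, Kapetanis, Laschos and Obermayer]\label{thm:main}
There are maps $F^i$, $G^i$ and $\eta:\wh\Pi\to\Pi$ with the following
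properties.
\begin{enumerate}[label=\alph*)]
\item For all $N$, $\theta_0$ and $\wh\pi$,
\[
\cI_N(x_0,\eta(\wh\pi))=\wh\cI_N(\theta_0,\wh\pi).
\]
\item The map $\eta$ is a bijection up to inaccessible histories: for each
$\pi\in\Pi$, there is exactly one $\wh\pi$ such that $\pi$ and $\eta(\wh\pi)$
agree on all accessible histories. In particular, the two problems have the
same value, and their optimal policies correspond.
\item $G^i(\theta,a,y)$ is real whenever
$\sum_{s,s'}\theta(s)\wh P(s'|s;a)Q(y|s')>0$. In particular, it is real
everywhere if $Q>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M^i(a,y)$ be the matrix whose entry in row $s'$ and column $s$ is
\[
M^i(a,y)[s',s]=e^{\lambda^i\wh C(s,a)}\,\wh P(s'|s;a)\,Q(y|s').
\]
Define $G^i$ and $F^i$ by writing a nonnegative vector as its mass times a
probability vector:
\begin{equation}\label{eq:split}
M^i(a,y)\,\theta=e^{\lambda^iG^i(\theta,a,y)}\,F^i(\theta,a,y).
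\end{equation}
If the left side is zero, take $\lambda^iG^i=-\infty$ and $F^i=\theta$. This
happens only if the sum in c) is zero, so c) holds. Let $p_n:\cH_n\to\wh\cH_n$
retain the first vector of the initial state, the actions and the letters
$y_1,\dots,y_n$. Put $\eta(\wh\pi)=(\wh f_n\circ p_n)_n$.

\medskip\noindent\textit{ad a)}
Fix $i$ and a word $\by$. Along this word, both $\wh\pi$ and $\eta(\wh\pi)$
take the actions \eqref{eq:actions}. Let
$x_n=(\theta^1_n,\dots,\theta^\imax_n,y_n)$ be the resulting states of the MDP,
and write $M_n=M^i(a_n,y_{n+1})$ and $G_n=G^i(\theta^i_n,a_n,y_{n+1})$. Then
\begin{equation}\label{eq:key}
\begin{aligned}
\wh\E^{\wh\pi}_{\theta_0}\left[\mathbf 1_{\{\bY=\by\}}\,
e^{\lambda^i\sum_{n=0}^{N-1}\wh C(S_n,A_n)}\right]
&=\big\|M_{N-1}\cdots M_0\,\theta_0\big\|\\
&=\big\|e^{\lambda^i(G_0+\dots+G_{N-1})}\,\theta^i_N\big\|\\
&=|\cY|^{-N}\,e^{\lambda^i\sum_{n=0}^{N-1}C^i(x_n,a_n,x_{n+1})}.
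\end{aligned}
\end{equation}
In the first line, both sides equal
$\sum_{s_0,\dots,s_N}\theta_0(s_0)\prod_{n=0}^{N-1}M_n[s_{n+1},s_n]$, by
\eqref{eq:law} and by matrix multiplication. The second line is
\eqref{eq:split}, in the form $M_n\theta^i_n=e^{\lambda^iG_n}\theta^i_{n+1}$,
used $N$ times. The third is $\|\theta^i_N\|=1$ and the definition of $C^i$.
In the MDP each word has probability $|\cY|^{-N}$. Multiplying \eqref{eq:key}
by $w^i$ and summing over $\by$ and $i$ therefore gives a).

\medskip\noindent\textit{ad b)}
By item~2, each choice of $(\theta_0,a_0,y_1,\dots,a_{n-1},y_n)$ generates
exactly one accessible history. So $p_n$ maps the accessible histories
bijectively onto $\wh\cH_n$, and on them $f_n=\wh f_n\circ p_n$ for exactly one
$\wh f_n$. No other histories occur from $x_0$. Hence
$\cI_N(x_0,\pi)=\cI_N(x_0,\eta(\wh\pi))$, and the last claim follows from a).
\end{proof}

\section{Bellman Equation and Real Costs}\label{sec:bellman}

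\citet{afsardeir2018} go on to solve the MDP by a separate theory of
multivariate utilities on Borel spaces. We do not reprove that theory, since
the RSPOMDP can be solved directly from \eqref{eq:key}.

\subsection{Bellman operator}

For a tuple $\psi=(\psi^1,\dots,\psi^\imax)$ of nonnegative vectors, write
$\bM(a,y)\psi=(M^i(a,y)\psi^i)_i$ and define
\begin{equation}\label{eq:bellman}
W_0(\psi)=\sum_{i=1}^{\imax}w^i\|\psi^i\|,\qquad
W_{m+1}(\psi)=\min_{a\in\cA}\sum_{y\in\cY}W_m\big(\bM(a,y)\psi\big).
\end{equation}
For one exponential this is, up to scaling, the recursion of
\citet{baras1997}.

\begin{theorem}\label{thm:bellman}
Let $\psi_0=(\theta_0,\dots,\theta_0)$. Then $\wh V_N(\theta_0)=W_N(\psi_0)$.
It is optimal to update $\psi_{n+1}=\bM(a_n,y_{n+1})\psi_n$ and to let $a_n$
attain the minimum that defines $W_{N-n}(\psi_n)$.
\end{theorem}

\begin{proof}
Under any policy, $\psi_n$ and $a_n$ are functions of $y_1,\dots,y_n$. Put
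\begin{equation}\label{eq:J}
J_n=\sum_{y_1,\dots,y_n}W_{N-n}(\psi_n).
\end{equation}
Then $J_0=W_N(\psi_0)$, and $J_N=\wh\cI_N(\theta_0,\wh\pi)$ by the first line
of \eqref{eq:key}. Summing over $y_{n+1}$ first and using \eqref{eq:bellman}
gives $J_{n+1}\ge J_n$, with equality for the stated policy.
\end{proof}

\subsection{Observations of probability zero}

Infinite costs can be avoided by reading an impossible letter as a copy of a
possible one, and sharing the weight equally among the copies.

\begin{theorem}\label{thm:finite}
For arbitrary $\wh P$ and $Q$, there are maps $F^i$, $\eta$ and real-valued
maps $G^i$ such that Theorem~\ref{thm:main}\,a) holds and
$\inf_{\pi\in\Pi}\cI_N(x_0,\pi)=\wh V_N(\theta_0)$ for all $N$ and $\theta_0$.
\end{theorem}

\begin{proof}
The support of $M^i(a,y)\theta$ depends only on $a$, $y$ and the support of
$\theta$. Call $y$ \emph{possible} for $(\theta,a)$ if this vector is nonzero.
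Some letter is possible, because $\wh P$ and $Q$ are stochastic. Fix an order
on $\cY$. Given $(\theta,a)$, let $\bar y=y$ if $y$ is possible, and let
$\bar y$ be the first possible letter otherwise. Let $k$ be the number of
letters $z$ with $\bar z=\bar y$. Define $F^i$ and $G^i$ by \eqref{eq:split}
with $k^{-1}M^i(a,\bar y)\theta$ on the left. This vector is nonzero, so $G^i$
is real.

By induction, the vectors $\theta^1_n,\dots,\theta^\imax_n$ have a common
support along any run from $x_0$. Thus $\bar y_{n+1}$ and $k_{n+1}$, computed
from $(\theta^i_n,a_n,y_{n+1})$, do not depend on $i$. Start from
$\psi_0=(\theta_0,\dots,\theta_0)$ and put
$\psi_{n+1}=k_{n+1}^{-1}\bM(a_n,\bar y_{n+1})\psi_n$. The last two steps of
\eqref{eq:key} give, for every $\pi$,
\begin{equation}\label{eq:copies}
\cI_N(x_0,\pi)=\sum_{\by\in\cY^N}W_0(\psi_N)
=\sum_{\by\in\cY^N}\sum_{i=1}^{\imax}w^i\,
\frac{\|M^i(a_{N-1},\bar y_N)\cdots M^i(a_0,\bar y_1)\theta_0\|}{k_1\cdots k_N}.
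\end{equation}

Define $\eta$ as before, but pass to $\wh\pi$ the corrected letters $\bar y_n$,
computed with $i=1$. Under $\eta(\wh\pi)$, the quantities $a_n$, $\theta^i_n$
and $k_n$ depend only on $\bar y_1,\dots,\bar y_n$. The corrected words are
exactly the words whose matrix product in \eqref{eq:key} is nonzero. Choosing
letters one at a time shows that each of them comes from $k_1\cdots k_N$ words
$\by$. This cancels the denominator in \eqref{eq:copies}, and the first line of
\eqref{eq:key} gives a). In particular,
$\inf_\pi\cI_N(x_0,\pi)\le\wh V_N(\theta_0)$.

Conversely, induction in \eqref{eq:bellman} gives $W_m(t\psi)=tW_m(\psi)$ for
$t\ge0$. Under any $\pi$, grouping the copies of each possible letter therefore
yields
\[
\sum_{y_{n+1}}W_m(\psi_{n+1})
=\sum_{y\in\cY}W_m\big(\bM(a_n,y)\psi_n\big)\ge W_{m+1}(\psi_n),
\]
where impossible letters contribute $W_m(0)=0$ to the middle sum. So the sums
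\eqref{eq:J} are again nondecreasing, and
$\cI_N(x_0,\pi)=J_N\ge J_0=\wh V_N(\theta_0)$.
\end{proof}

\section{Example}\label{sec:example}

When every observation has positive probability, Theorem~\ref{thm:main} gives
both real costs and the policy correspondence b). Otherwise,
Theorem~\ref{thm:main} keeps the correspondence and Theorem~\ref{thm:finite}
keeps real costs. We show that no construction can always keep both.\medskip

Take one hidden state $s$ and $\cA=\cY=\{0,1\}$. Let $Q(0|s)=1$,
$\wh C(s,a)=a$, $\wh U(t)=e^t$ and $N=2$. As the policy varies, $\wh\cI_2$
takes exactly three values, namely $1$, $e$ and $e^2$. Under a) and b), the
same must be true of $\cI_2$.\medskip

Suppose that $G^1$ is real. Since $\cP(\cS)=\{\theta_0\}$, we may put
$g(a,y)=e^{G^1(\theta_0,a,y)}>0$ and $m(a)=g(a,0)+g(a,1)$. Consider the policy
that starts with $a$, and continues with $a'$ after the letter $0$ and with
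$a''$ after the letter $1$. Its index is
\[
\cI_2=g(a,0)\,m(a')+g(a,1)\,m(a'').
\]
If $m(0)=m(1)$, this takes only one value. Otherwise, let $u<v$ be the two
values of $m$. The policies with $a'=a''$ give $u^2$, $uv$ and $v^2$. A policy
with $m(a)=u$ and $a'\ne a''$ gives a fourth value, strictly between $u^2$ and
$uv$. In neither case are there exactly three values.

\section{Discussion}\label{sec:discussion}

The proof of \citet{afsardeir2018} constructs a second measure on the hidden
path space, computes a Radon--Nikodym derivative, defines information vectors
by conditioning, invokes their recursion, and then telescopes and normalizes.
Of these steps, only the normalization remains here, as \eqref{eq:split}. The
uniform law enters only through the cancellation of $|\cY|^{-N}$ against the
constant in the costs. The argument of \citet{bauerle2017} is also free of a
change of measure, and it applies to Borel spaces and general utilities.
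However, it reaches the case of one exponential (their Theorem~4.4) through a
filtering theorem and an MDP on an infinite-dimensional space (their
Theorems~3.2 and~3.3). The proof of Theorem~\ref{thm:main} has no counterpart
of either step and quotes no outside result.\medskip

Identity \eqref{eq:key} also explains why several exponentials are no harder
than one. It holds for each word and each $i$ separately, before any
optimization, and the actions along a word do not depend on $i$. Finally, the
proof uses nothing about the model except the product form of \eqref{eq:law}.
It is unchanged if $Q(y|s')$ is replaced by $Q(y|s',a)$, and so it also covers
the action-dependent signals in the tiger example of \citet{afsardeir2018}.

\end{document}
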